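# ASYMPTOTICALLY STABLE CLASSIFICATION METHODS: A CRITERION OF EXISTENCE AND EXACT EFFICIENCY

Claude

*Autonomous unpublished manuscript*

*A classification method is called asymptotically stable if, with probability one, it revises its decision on almost every object only finitely many times as the training sample grows. A consistent stable method for a given class of classifiers is shown to exist if and only if the class obeys the uniform law of large numbers under every distribution. For every nontrivial class of finite VC-capacity, the best worst-case excess risk of stable methods is found, including the constant. In the sense of the upper limit it equals $\sqrt{\ln\ln m/(2m)}$, and it is twice as large if the limiting classifier must be nonrandom.*

**Keywords:** classification, empirical risk minimization, asymptotic stability, normal solution, Glivenko–Cantelli class, law of the iterated logarithm.

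## INTRODUCTION

Classification methods are usually compared by their risk. A method is consistent for a class $F$ of classifiers if its misclassification probability is asymptotically no greater than the least one in $F$. This says little about the decisions themselves. If there are several optimal classifiers, a consistent method may pass from one to another indefinitely. Even if there is only one, the method may revise its decision on every object infinitely often.

Norkin and Keyzer [1] treat risk minimization as an ill-posed problem and obtain more than consistency. If a convex risk attains its minimum in a reproducing kernel Hilbert space, their regularized estimates converge almost surely, at every point, to the minimizer of least norm (the normal solution). They call this property asymptotic stability. They also stress that their analysis does not use the uniform law of large numbers. This suggests two questions. *For which classes of classifiers can asymptotic stability be achieved by any method at all? How much efficiency does it cost?* The argument of [1] relies on convexity and does not apply to half-spaces, trees, or networks under the misclassification loss. Moreover, its stability condition keeps the regularization parameter, and hence the risk estimate, above the order $m^{-1/4}$, where $m$ is the sample size.

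The earlier results known to us concern other properties. Consistency alone places no restriction on $F$ [2], and the recent classification of learning rates [3] deals with the risk. Vapnik's key theorem [4] relates uniform convergence to one particular method, empirical risk minimization. Stability under replacement of a small part of the sample is studied in [5, 6], but it does not imply convergence of the decisions. The closest work is that of Blanchard and Jaffe [7]. For Fréchet means, they recover the whole set of minimizers by approximate empirical minimization and find the critical tolerance, which is of iterated-logarithm order. We use the same relaxation. However, convergence of sets neither selects one minimizer nor gives convergence at individual points, and a critical tolerance for one estimator does not bound the efficiency of others.

The present paper answers both questions. The uniform law of large numbers turns out to be necessary and sufficient for the existence of a consistent stable method. The main work lies in sufficiency, which rests on a simple rule for breaking ties: among nearly optimal classifiers, prefer the label 1 at the first training object, the label 0 at the second, and so on alternately. For classes of finite VC-capacity, we then find the exact asymptotic cost of stability. It does not depend on the capacity.

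Section 1 gives the definitions and recalls a theorem of van Handel. Section 2 proves necessity. Section 3 analyzes the alternating rule, and Section 4 uses it to build a method whose limit, like the normal solution, depends only on the distribution. Section 5 determines the efficiency of stable methods.

## 1. STABLE METHODS AND THE UNIFORM LAW OF LARGE NUMBERS

Let $X$ be a standard Borel space, for example, a Borel subset of $\mathbb R^d$. The observations $(y_i,x_i)$, $i\ge1$, are independent and have distribution $P$ on $\{0,1\}\times X$. Denote by $\mu$ the distribution of $x$, by $\mu_m$ its empirical counterpart, and by $\|\cdot\|$ the norm in $L_2(\mu)$. For $f:X\to[0,1]$, put
$$R(f)=E|f(x)-y|,\qquad R_m(f)=\frac1m\sum_{i=1}^m|f(x_i)-y_i|.$$
Both functionals are affine, since $|f-y|=y+(1-2y)f$. For a classifier $f:X\to\{0,1\}$, the value $R(f)$ is the misclassification probability.

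**Assumption 1** (measurability). $F$ is a nonempty, at most countable class of Borel classifiers with a fixed enumeration.

Put $R_F=\inf_F R$. Adding pointwise limits of sequences to $F$ changes neither $R_F$ nor the suprema below. Thus familiar uncountable classes, such as half-spaces, are covered.

A *method* is a sequence of classifiers $g_m(x)$, jointly measurable in $x$, the first $m$ observations, and possibly an auxiliary random element. This element is drawn once, independently of the data, from a fixed distribution. We do not require $g_m\in F$. Put $\Delta_m(P)=ER(g_m)-R_F$.

**Definition 1** (stability). A method is *consistent* if $\limsup_m\Delta_m(P)\le0$ for all $P$. It is *(asymptotically) stable* if, for all $P$, with probability one the sequence $g_m(x)$ is eventually constant for $\mu$-almost every $x$. It is *strictly stable* if, in addition, the limit coincides almost everywhere with a nonrandom classifier $f_P$.

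**Definition 2** (uniform law). $F$ is a *universal Glivenko–Cantelli (UGC) class* if $\sup_{f\in F}|\mu_mf-\mu f|\to0$ almost surely for every $\mu$.

Classes of finite VC-capacity are UGC, and so is every class on a countable $X$. Convex polygons in the plane are not.

**THEOREM 1** [8, Theorem 1.3]. If $F$ is a UGC class, then for every $\mu$ and $\varepsilon>0$ it is covered by finitely many brackets $\{f:l\le f\le u\}$, where $l,u$ are measurable and $\mu(u-l)\le\varepsilon$. Otherwise, there are $f_1,f_2,\ldots\in F$ such that $x\mapsto(f_1(x),f_2(x),\ldots)$ maps $X$ onto $\{0,1\}^{\mathbb N}$.

The brackets depend on the unknown $\mu$, so a method cannot use them. We need them only for two consequences. Let $F$ be UGC and let $\bar F$ be its closure in the compact product space $\{0,1\}^X$. Brackets are closed and therefore cover $\bar F$.

**(A)** Every $f\in\bar F$ is $\mu$-measurable, and the mapping $\bar F\to L_2(\mu)$ is continuous. Indeed, removing the brackets that do not contain $f$ leaves a neighborhood of $f$ in which $\mu|f'-f|\le\varepsilon$. In particular, $F^*=\{f\in\bar F:R(f)=R_F\}$ is nonempty and closed.

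**(B)** The uniform strong law holds over $f,f'\in\bar F$ for the functions $f$, $|f-f'|$, $|f-y|$, and $|f-a|1_A$, where $a\in\{0,1\}$ and $A$ is a fixed Borel set. Each of these classes has finite covers by arbitrarily small brackets, and the ordinary strong law applies to their endpoints.

## 2. NECESSITY OF THE UNIFORM LAW

Let $v_m=E\,\mu g_m$ be the mean share of objects assigned to class 1. For a stable method, $v_m$ converges by dominated convergence. Without the uniform law, even this numerical sequence cannot be made to converge. The proof hides small perturbations in weak limits, a device familiar from the theory of discernibility of hypotheses [9].

**THEOREM 2.** Let $F$ not be a UGC class. For every consistent method and every $\varepsilon\in(0,1/2)$, there is a distribution $P$ such that
$$\liminf_m v_m\le\varepsilon,\qquad \limsup_m v_m\ge1-\varepsilon.$$
Moreover, $R_F$ equals the Bayesian risk of $P$, so there is no approximation error.

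**Proof.** Take $f_1,f_2,\ldots$ from Theorem 1. Let $h_1,h_2,\ldots$ enumerate the indicators of finite unions of dyadic intervals in $[0,1)$. By the Jankov–von Neumann theorem [10, Theorem 18.1], a Borel surjection between standard Borel spaces has a universally measurable right inverse. Hence there is a Borel mapping $T:[0,1)\to X$ with $f_i\circ T=h_i$ almost everywhere for all $i$.

For measurable $\eta:[0,1)\to[-1,1]$, let $P_\eta$ be the distribution of $(y,T(t))$, where $t$ is uniform and $P\{y=1\mid t\}=(1+\eta(t))/2$. Every classifier $g$ satisfies
$$R(g)=\int\frac{1-|\eta|}{2}\,dt+\int|\eta|\,\big|g\circ T-1_{\{\eta>0\}}\big|\,dt.\tag{1}$$
The $h_i$ are dense among indicators, so the first integral equals both $R_F$ and the Bayesian risk.

The marginal $\mu$ does not depend on $\eta$. Therefore
$$v_m(\eta)=\sum_{y_1,\ldots,y_m}\int G_m(y_1,t_1,\ldots,y_m,t_m)\prod_{i=1}^m\frac{1+(2y_i-1)\eta(t_i)}2\,dt_1\cdots dt_m$$
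with a fixed bounded function $G_m$. Tensor products of bounded weakly convergent sequences converge weakly. Thus each $v_m$ is sequentially continuous in $\eta$ for weak convergence in $L_2$.

We construct $m_1<m_2<\cdots$ and functions $\eta_k$ with values in $\{0,\pm1\}$ such that the set $Z_k=\{\eta_k=0\}$ has length $|Z_k|>1-\varepsilon$ and
$$v_{m_j}(\eta_k)<\varepsilon\ \text{ for odd }j\le k,\qquad v_{m_j}(\eta_k)>1-\varepsilon\ \text{ for even }j\le k.\tag{2}$$
Start with $\eta_0=0$ and $m_0=0$. Given $\eta_{k-1}$, put $\tilde\eta=\eta_{k-1}+(-1)^k\delta1_{Z_{k-1}}$. Choose $\delta\in(0,1)$ so small that the inequalities for $j<k$ hold for $\tilde\eta$ and $(1-\delta)|Z_{k-1}|>1-\varepsilon$. By consistency and (1), under $P_{\tilde\eta}$ the expected length of the part of $Z_{k-1}$ on which $g_m\circ T\ne1_{\{\tilde\eta>0\}}$ tends to zero. So the $k$th inequality also holds for $\tilde\eta$, with some $m_k>m_{k-1}$.

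Let $S_N$ be the set of $t\in Z_{k-1}$ for which the fractional part of $Nt$ is less than $\delta$. Then $1_{S_N}\to\delta1_{Z_{k-1}}$ weakly. Hence $\eta_k=\eta_{k-1}+(-1)^k1_{S_N}$ has the required properties for large $N$.

At each point, $\eta_k$ changes at most once. Thus $\eta_k$ converges pointwise and boundedly to some $\eta$, which satisfies all the inequalities (2) in nonstrict form. ∎

## 3. EMPIRICAL RISK MINIMIZATION WITH ALTERNATING TIE-BREAKING

In this section and the next, $F$ is a UGC class unless stated otherwise. For a nonempty $M\subseteq\bar F$, define the *alternating rule* by $M[0]=M$ and
$$M[i]=\begin{cases}\{f\in M[i-1]:f(x_i)=i\bmod2\}&\text{if this set is nonempty},\\ M[i-1]&\text{otherwise.}\end{cases}$$
All members of $M[n]$ take the same values $\sigma_1,\ldots,\sigma_n$ at $x_1,\ldots,x_n$. These values are determined by the set of patterns $(f(x_1),\ldots,f(x_n))$, $f\in M$.

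Call a nonrandom set $M$ *admissible* if it is nonempty, closed, and contains every member of $\bar F$ that equals one of its members almost everywhere. The set $F^*$ is an example.

For admissible $M$, the set of tuples on which $M$ realizes a given pattern is Borel. Indeed, by (A) and compactness, $M$ realizes a pattern if and only if, for every $k$, the pattern is realized by some $f\in F$ at distance less than $1/k$ from $M$. Consequently, the $\sigma_i$ and the envelopes
$$l_n(x)=\min_{f\in M[n]}f(x),\qquad u_n(x)=\max_{f\in M[n]}f(x)$$
are Borel functions of $x_1,\ldots,x_n,x$.

**LEMMA 1.** If $M$ is admissible, then $\mu(u_n-l_n)\to0$ almost surely.

**Proof.** The functions $u_n$ decrease and the functions $l_n$ increase. By the definition of the rule, $\sigma_i=u_{i-1}(x_i)$ for odd $i$ and $\sigma_i=l_{i-1}(x_i)$ for even $i$. By the strong law for bounded martingale differences, the averages of $\sigma_i$ over odd indices tend to $\lim\mu u_n$, and those over even indices tend to $\lim\mu l_n$.

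By compactness, there is $f\in\bigcap_nM[n]$, and $f(x_i)=\sigma_i$ for all $i$. This $f$ depends on the sample. However, (B) holds uniformly over $\bar F$ for the odd and the even subsamples, so both averages tend to $\mu f$. ∎

We say that nonempty random sets $M_m\subseteq\bar F$ *settle on* $M$ if, with probability one, for every open $U\supseteq M$,
$$M\subseteq M_m\subseteq U\quad\text{for all large }m.\tag{3}$$

**LEMMA 2.** Let $M_m$ settle on an admissible set $M$, and let $g_m\in M_m[m]$. With probability one, there is $f\in M$ such that, for almost every $x$, $g_m(x)=f(x)$ for all large $m$.

**Proof.** Fix an outcome for which (3) and the conclusion of Lemma 1 hold, and take $f\in\bigcap_nM[n]$. For almost every $x$, there is $n$ with $l_n(x)=u_n(x)=f(x)$. Let $U$ consist of the members of $\bar F$ whose pattern on $x_1,\ldots,x_n,x$ is realized by $M$. This set is open. By (3), $M_m$ and $M$ eventually realize the same patterns on these $n+1$ points. For such $m\ge n$, the classifier $g_m$ has the pattern $\sigma_1,\ldots,\sigma_n$, and therefore $l_n(x)\le g_m(x)\le u_n(x)$. ∎

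We apply the rule to the sets of approximate empirical minimizers
$$M_m=\{f\in\bar F:R_m(f)\le\min_FR_m+\varepsilon_m\}.\tag{4}$$
Membership in $M_m[m]$ depends only on the values at $x_1,\ldots,x_m$. Hence this set contains members of $F$.

The tolerance must be estimated from the data, since a UGC class need not have a distribution-free rate of uniform convergence. Put
$$\varepsilon_m=2\rho_m+2m^{-1/3},\qquad \rho_m=E_\tau\sup_{f\in F}\Big|\frac1m\sum_{i=1}^m\tau_i(2f(x_i)-1)\Big|,\tag{5}$$
where the $\tau_i$ are independent symmetric signs.

**THEOREM 3** (a stable method with values in $F$). Let $g_m$ be the first member of $F$ in $M_m[m]$, with $M_m$ given by (4) and (5). This method is consistent and stable.

**Proof.** Put $D_m=\sup_{\bar F}|R_m-R|$. By (A), the supremum may be taken over $F$. Symmetrization gives $ED_m\le E\rho_m$ [11, Sec. 3], and the finite covers of Theorem 1 give $E\rho_m\to0$. Replacing one observation changes $D_m$ by at most $1/m$ and $\rho_m$ by at most $2/m$. The bounded differences inequality then yields $\rho_m\to0$ almost surely and
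$$P\{2D_m>\varepsilon_m\}\le\exp(-cm^{1/3})\tag{6}$$
with an absolute constant $c>0$.

Thus, almost surely, $F^*\subseteq M_m\subseteq\{R\le R_F+2\varepsilon_m\}$ for large $m$, and $\varepsilon_m\to0$. This gives consistency. Since $R$ is continuous on the compact set $\bar F$, it also shows that $M_m$ settle on $F^*$. Stability follows from Lemma 2. ∎

For an illustration, let $F$ consist of the nondegenerate intervals with rational endpoints, let $x$ be uniform on $[0,1]$, and let $y=0$. All short intervals are nearly optimal. A consistent method may choose shrinking intervals that sweep $[0,1]$ infinitely often. The alternating rule eventually keeps only intervals containing $x_1$, and the decision at every other point stabilizes.

## 4. CONVERGENCE TO A NONRANDOM CLASSIFIER

The limit in Theorem 3 depends on the sample. We remove this dependence by letting random tuples of objects vote. Voting by tuples was used for VC classes in active learning by Hanneke [12]. Selecting the first hypothesis in a list that survives a test is the principle of identification in the limit; see [13].

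For each $n$, fix a countable algebra generating the Borel sets of $X^n$. A *scheme* is a mapping $s:X^n\to\{0,1\}^n$, for some $n$, whose level sets belong to this algebra. There are countably many schemes, and we enumerate them.

A tuple $z\in X^n$ *votes for* the label $a$ at $x$ if some members of $F$ have the pattern $s(z)$ on $z$ and all of them equal $a$ at $x$. Replacing $F$ by $\bar F$ does not change the votes. Put
$$w_s^a(x)=\mu^n\{z:z\text{ votes for }a\text{ at }x\},\qquad A_s^a=\{w_s^a>1/2\},\qquad A_s=A_s^0\cup A_s^1.$$
A classifier $f$ *obeys* $s$ if $f=a$ almost everywhere on $A_s^a$ for $a=0,1$. By (A), this is a closed condition on $f\in\bar F$.

**LEMMA 3.** For every $f\in\bar F$ and $\delta>0$, there is a scheme $s$ obeyed by $f$ with $\mu(A_s)>1-\delta$.

**Proof.** Apply the alternating rule to the admissible set $M=\{f'\in\bar F:f'=f\text{ a.e.}\}$. Its first $n$ labels define a Borel mapping $\sigma^n:X^n\to\{0,1\}^n$. Let
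$$W_n=\{f'\in\bar F:f'(x_i)=\sigma_i\text{ for }i\le n\}.$$
Any member of $\bigcap W_n$ agrees at all sample points with a member of $\bigcap M[n]$. By (B), almost surely every such pair agrees almost everywhere. Hence $\bigcap W_n=\bigcap M[n]$.

By Lemma 1, for almost every $x$ all members of this intersection equal $f(x)$. By compactness, the same is true of $W_n$ for large $n$. So the $\mu^n\times\mu$-probability that $z$, labeled by $\sigma^n(z)$, votes for $f(x)$ at $x$ tends to one.

Choose $n$ and a scheme $s$ approximating $\sigma^n$ so that this probability for $s$ exceeds $1-\delta/2$ and $\mu^n\{s\ne\sigma^n\}<1/2$. Markov's inequality gives $\mu(A_s)>1-\delta$. If $s(z)=\sigma^n(z)$, then a member of $M$ has the pattern $s(z)$, so $z$ votes against $f$ only on a null set. By Fubini's theorem, $w_s^{1-f(x)}(x)<1/2$ almost everywhere. Thus $f$ obeys $s$. ∎

Call a list of schemes $s_1,\ldots,s_k$ *acceptable* if

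(a) $\mu(A_{s_k})>1-2^{-k}$;

(b) some $f\in F^*$ obeys $s_1,\ldots,s_k$.

Let $s_k^*$ be the first scheme for which $s_1^*,\ldots,s_{k-1}^*,s_k^*$ is acceptable. It exists by Lemma 3. By compactness, some $f_P\in F^*$ obeys all the $s_k^*$. By (a), this determines $f_P$ almost everywhere in terms of $P$ alone.

The method imitates this construction. For a scheme on $X^n$, form as many consecutive disjoint $n$-tuples as possible from the first $\lfloor\sqrt m\rfloor$ objects. Let $\hat w_s^a(x)$ be the fraction of them voting for $a$ at $x$, or zero if there are no tuples. Put
$$\gamma_m=m^{-1/5},\qquad \hat A_s^a=\{\hat w_s^a>1/2+\gamma_m\},\qquad \hat A_s=\hat A_s^0\cup\hat A_s^1.$$
Replace (a) and (b) by

(a′) $\mu_m(\hat A_{s_k})>1-2^{-k}+\gamma_m$;

(b′) some $f\in M_m$ satisfies $f(x_i)=a$ whenever $x_i\in\hat A_{s_j}^a$, $1\le i\le m$, $j\le k$.

Fix positive integers $k_m\to\infty$ with $k_m=o(\sqrt{\ln\ln m})$. Build a list $\hat s_1,\hat s_2,\ldots$ by repeatedly appending the first scheme for which (a′) and (b′) hold. Use only the first $k_m$ schemes, and stop after $k_m$ steps or when none qualifies. Let $h_m$ be the first member of $F\cap M_m$ that satisfies (b′) for the resulting list, which may be empty.

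To classify $x$, find the first $j$ with $x\in\hat A_{\hat s_j}$ and put $g_m(x)=a$, where $x\in\hat A^a_{\hat s_j}$. If there is no such $j$, put $g_m(x)=h_m(x)$.

**THEOREM 4** (a strictly stable method). Suppose that the sets (4) settle on $F^*$ for every $P$, as they do for the tolerance (5). Then this method is consistent and strictly stable, with limit $f_P$.

**Proof.** Let $x_0$ be an independent object with distribution $\mu$. Fix $s$ and $a$. For each $i\in\{0,\ldots,m\}$, condition on $x_i$ and apply Hoeffding's inequality to the tuples not containing the $i$th observation. The remaining tuple, if any, contributes $O(m^{-1/2})$. Thus $|\hat w_s^a(x_i)-w_s^a(x_i)|>\gamma_m$ has probability at most $2\exp(-c_sm^{1/10})$ for large $m$. By the Borel–Cantelli lemma, almost surely for all large $m$,
$$\{w_s^a>1/2+2\gamma_m\}\subseteq\hat A_s^a\subseteq A_s^a\quad\text{on }\{x_0,\ldots,x_m\}.\tag{7}$$

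We claim that, for each fixed list, almost surely (a′) is eventually equivalent to (a), and (b′) to (b).

If (a) fails, then eventually $\mu_m(\hat A_{s_k})\le\mu_m(A_{s_k})\le\mu(A_{s_k})+\gamma_m$, so (a′) fails. If (a) holds, it remains true when the voting threshold $1/2$ is slightly increased. Then (7) and the strong law give (a′).

If (b) holds, fix a classifier $f$ satisfying it. Almost surely, $f(x_i)=a$ for all sample points in $A^a_{s_j}$, and eventually $f\in M_m$. So (b′) follows from (7). Conversely, suppose that (b′) holds for infinitely many $m$, and let $f$ be a cluster point of the corresponding classifiers. By (3), $f\in F^*$. Each fixed sample point in $A^a_{s_j}$ eventually belongs to $\hat A^a_{s_j}$, so $f=a$ at all these points. By (B), $\mu(|f-a|1_{A^a_{s_j}})=0$. Thus (b) holds, and the claim is proved.

Only finitely many tests are needed to determine $s_1^*,\ldots,s_k^*$. Hence, almost surely, for every $k$ the empirical list eventually begins with these schemes.

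Almost surely, $x_0\in A_{s_k^*}$ for some $k$, and $f_P(x_0)=a$ whenever $x_0\in A^a_{s_j^*}$. By (7), for large $m$ the decision at $x_0$ is made by one of $s_1^*,\ldots,s_k^*$ and equals $f_P(x_0)$. Fubini's theorem gives strict stability, and dominated convergence gives consistency. ∎

Theorems 2–4 answer the first question.

**THEOREM 5** (criterion of existence). For any class $F$ satisfying Assumption 1, the following statements are equivalent:

1. $F$ is a UGC class.
2. There is a consistent method for which $E\,\mu g_m$ converges under every $P$.
3. There is a nonrandomized consistent stable method with values in $F$.
4. There is a nonrandomized consistent strictly stable method.

This does not conflict with [1]. There the minimum is assumed to be attained in a Hilbert space, which is a countable union of balls obeying the uniform law.

The analogous assumption suffices without convexity. Let $F=\bigcup_jF_j$ with UGC classes $F_j$, for example, threshold networks or axis-parallel trees of size $j$. Let $\varepsilon_{m,j}$ be the tolerance (5) for $F_j$. Apply either method to the first class $F_j$, $j\le m$, for which
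$$\min_{F_j}R_m-\varepsilon_{m,j}\le\min_{i\le m}\big(\min_{F_i}R_m+\varepsilon_{m,i}\big).$$
Suppose that $R_{F_j}=R_F$ for some $j$. By (6), a union bound over $i\le m$, and the convergence $\varepsilon_{m,j}\to0$ for fixed $j$, the selected index is eventually the least such $j$. So the decisions stabilize on an optimal classifier under every such distribution.

## 5. EFFICIENCY OF STABLE METHODS

Let $F$ have finite VC-capacity $V$, and put $\beta_m=\sqrt{2\ln\ln m/m}$ for $m\ge3$. We use two known facts about a countable class of sets of capacity $V$ and the empirical distribution $P_m$.

First, $E\sup_B|P_m(B)-P(B)|\le C\sqrt{V/m}$ for $V\ge1$ [11, Sec. 3]. In particular, ordinary empirical risk minimization has $\sup_P\Delta_m(P)=O(m^{-1/2})$.

Second, by the compact law of the iterated logarithm [14], the sequence $(P_m-P)/\beta_m$ is almost surely relatively compact in the uniform norm on the class. Its limit points have the form $B\mapsto E\xi1_B$ with $E\xi^2\le1$.

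Apply the second fact to the sets $\{f(x)\ne y\}$. Since $R$ and $R_m$ are affine, the Cauchy–Schwarz inequality and (A) give
$$(R_m-R)(g)-(R_m-R)(f)\le\beta_m\big(\|g-f\|+o(1)\big)\tag{8}$$
almost surely, uniformly over $f$ and $g$ in the convex hull of $\bar F$.

For a method, put
$$\kappa=\limsup_{m\to\infty}\ \beta_m^{-1}\sup_P\Delta_m(P).$$

**THEOREM 6** (exact cost of stability). Let $F$ have finite VC-capacity and contain at least two classifiers. The infimum of $\kappa$ is $1/2$ over stable methods and $1$ over strictly stable methods. The first value is approached by randomized methods with values in $F$, and the second by nonrandomized methods.

**Proof.** *Lower estimates.* We adapt the change of measure used for sequential tests of power one, whose iterated-logarithm bound is due to Farrell [15]. Take a point $x^\circ$ at which two members of $F$ differ. Under $P_\theta$, let $x=x^\circ$ and $P_\theta\{y=1\}=(1+\theta)/2$. Write $d_m=g_m(x^\circ)$. For $\theta>0$,
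$$\Delta_m(P_\theta)=\theta P_\theta\{d_m=0\}.$$
Put $\pi=1/2$ for a stable method and $\pi=1$ for a strictly stable one. Interchanging the labels if necessary, we may assume that $P_0\{\lim d_m=0\}\ge\pi$.

Suppose that $\kappa<\pi$. Choose $\alpha\in(0,1)$ and $\delta>0$ with $\kappa/\alpha<\pi-3\delta$. Put $m_j=j!$ and $\theta_j=\alpha\beta_{m_j}$. Then $P_{\theta_j}\{d_{m_j}=0\}\le\pi-3\delta$ for large $j$. Choose $n$ with $P_0\{d_m=0\text{ for all }m\ge n\}\ge\pi-\delta$. For $m_{j-1}\ge n$, the events
$$B_j=\{d_m=0\text{ for }n\le m\le m_{j-1},\ \ d_{m_j}=1\}$$
are disjoint. Since $m_{j-1}\theta_j^2\to0$, the total variation distance between the distributions of the first $m_{j-1}$ observations under $P_{\theta_j}$ and $P_0$ tends to zero. Therefore $P_{\theta_j}(B_j)\ge2\delta-o(1)$.

Under $P_{\theta_j}$, the logarithm of the likelihood ratio of the first $m_j$ observations with respect to $P_0$ has mean $(\alpha^2+o(1))\ln j$ and variance $O(\ln j)$. So the ratio is at most $j$ with probability tending to one. It follows that $P_0(B_j)\ge\delta/j$ for large $j$. This contradicts disjointness, and hence $\kappa\ge\pi$.

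*Upper estimate for strictly stable methods.* Fix $\delta>0$ and take $\varepsilon_m=(1+\delta)\beta_m$ in (4). Since $\|f-f'\|\le1$ on $\bar F$, relation (8) shows that $F^*\subseteq M_m$ eventually. Together with (A) and (B), this shows that $M_m$ settle on $F^*$. Thus the method of Theorem 4 is strictly stable. Its auxiliary classifier $h_m\in M_m$ satisfies
$$ER(h_m)-R_F\le(1+\delta)\beta_m+2C\sqrt{V/m}.$$

The set $\{g_m\ne h_m\}$ is covered by the sets $\hat A_s^a\cap\{h_m\ne a\}$, where $s$ runs over the selected schemes and $a=0,1$. By (b′), none of these sets contains a sample point. Condition on the first $\lfloor\sqrt m\rfloor$ observations. For each of the $2k_m$ possible pairs $(s,a)$, the sets $\hat A_s^a\cap\{f\ne a\}$, $f\in F$, then form a fixed class of capacity at most $V$. The first fact above, applied to the remaining observations, gives
$$E\mu\{g_m\ne h_m\}\le2k_mC\sqrt{V/(m-\sqrt m)}=o(\beta_m)$$
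uniformly in $P$. Hence $\kappa\le1+\delta$.

*Upper estimate for stable methods.* Two optimal classifiers may be at distance 1, but the normal solution of the convexified problem is within $1/2$ of all of them. We approximate it by an average of $K$ classifiers, following the residual method for ill-posed problems [16].

Fix $K$. For $\mathbf f=(f_1,\ldots,f_K)\in\bar F^K$, put $\bar f=K^{-1}\sum_jf_j$. Let
$$Q(g)=\mu(g-1/2)^2,\qquad Q_m(g)=\mu_m(g-1/2)^2,$$
$$C_m=\{\mathbf f\in\bar F^K:R_m(\bar f)\le\min_FR_m+(1/2+2/\sqrt K)\beta_m\}.$$
Let $t_m$ be the least nonnegative multiple of $1/K$ for which the set
$$N_m=\{\mathbf f\in C_m:Q_m(\bar f)\le t_m+m^{-1/3}\}$$
is nonempty.

Regard a tuple as the classifier $(x,j)\mapsto f_j(x)$ on $X\times\{1,\ldots,K\}$. Then $F^K$ is a UGC class with closure $\bar F^K$. Draw independent uniform indices $J,j_1,j_2,\ldots$. Apply the alternating rule to $N_m$ at the points $(x_i,j_i)$, take the first member of $F^K$ in $N_m[m]$, and output its $J$th component. Averaging over $J$ gives, for all $P$,
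$$\Delta_m(P)\le(1/2+2/\sqrt K)\beta_m+2C\sqrt{V/m}.\tag{9}$$

It remains to prove stability. Let $g^*$ minimize $Q$ on the closed convex hull of $F^*$ in $L_2(\mu)$. The projection inequality gives
$$\|g-g^*\|^2\le Q(g)-Q(g^*)\tag{10}$$
on this hull. In particular, $\|f-g^*\|\le1/2$ for $f\in F^*$, because $Q(f)=1/4$.

Drawing $K$ classifiers independently from a finite mixture with mean $g$ gives $EQ(\bar f)\le Q(g)+1/(4K)$. This is Maurey's sampling argument. Hence
$$\nu:=\min_{\mathbf f\in(F^*)^K}Q(\bar f)\le Q(g^*)+1/(4K).$$
Let $t$ be the least multiple of $1/K$ with $t\ge\nu$, and put
$$N=\{\mathbf f\in(F^*)^K:Q(\bar f)\le t\}.$$
This set is admissible. By (10),
$$\|\bar f-f\|\le1/2+\sqrt{2/K}\qquad(\mathbf f\in N,\ f\in F^*).\tag{11}$$

We show that $N_m$ settle on $N$. All the following statements hold almost surely. By (A) and (B), the distance from an empirical minimizer $\hat f_m$ to $F^*$ tends to zero. For $\mathbf f\in N$ we have $R(\bar f)\le R(\hat f_m)$. So (8) and (11) give
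$$R_m(\bar f)-R_m(\hat f_m)\le\big(1/2+\sqrt{2/K}+o(1)\big)\beta_m$$
uniformly on $N$. Thus $N\subseteq C_m$ eventually. Also, $\sup_{C_m}R(\bar f)\to R_F$, so $C_m$ eventually lies in any given neighborhood of $(F^*)^K$.

Next,
$$(\bar f-1/2)^2=\frac14-\frac1{2K^2}\sum_{j,j'}|f_j-f_{j'}|,$$
and the class $\{|f-f'|:f,f'\in F\}$ has finite VC-capacity. Hence $\sup_{\mathbf f}|Q_m(\bar f)-Q(\bar f)|=O(\beta_m)=o(m^{-1/3})$. Consequently, $Q_m(\bar f)\le t+m^{-1/3}$ on $N$ for large $m$, while
$$\liminf_m\min_{C_m}Q_m(\bar f)\ge\nu>t-1/K.$$
So eventually $t_m=t$, $N\subseteq N_m$, and $Q(\bar f)\le t+2m^{-1/3}$ on $N_m$. By continuity and compactness, $N_m$ settle on $N$.

Lemma 2 now shows that every component of the selected tuple stabilizes. By (9), $\kappa\le1/2+2/\sqrt K$, and $K$ is arbitrary. ∎

## CONCLUSIONS

The uniform law of large numbers is not needed for convergence of the risk. It is exactly what is needed for the decisions to converge as well under every distribution. Convexity, uniqueness of the minimizer, and finite VC-capacity play no part in this criterion.

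For classes of finite VC-capacity, stability changes the worst-case rate from $m^{-1/2}$ to $\sqrt{\ln\ln m/m}$, in the sense of the upper limit. The capacity enters only the lower-order terms. Requiring the limit to be determined by the distribution, as the normal solution is, doubles the leading constant.

The methods constructed here establish statistical possibility, and no claim is made about their computational cost. The strictly stable method may output classifiers outside $F$, although its limit belongs to $\bar F$. We do not know whether its outputs can always be kept in $F$.
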